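# Decentralised convex optimisation on the simplex: nearly optimal rounds and bits at the same time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantization lets a network solve a convex problem on the simplex while sending far fewer bits than the dimension $n$. We determine, up to logarithms, how few rounds and bits such a method can use on a path network. Let $B$ bound the $\ell_1$-norm of the variable and $B_*$ the Euclidean norms of the local gradients at the solution. For accuracy $\varepsilon$ and strong convexity constant $\gamma\ge0$, put $N=B^2B_*^2/\varepsilon^2$ and $T_*=\min\{N^{1/3},B_*/\sqrt{\gamma\varepsilon}\}$. Suppose that $n\ge N$ and that $T_*$ exceeds an absolute constant. On a path of diameter $D$, every randomised protocol sends $\Omega(N)$ bits over some edge. Moreover, it either takes $\Omega(DT_*)$ rounds or sends $\Omega(n)$ bits over some edge, however its messages are formed. Conversely, if local computation is unlimited, a single protocol uses $\widetilde O(DT_*)$ rounds and $\widetilde O(N)$ bits per edge on every connected network.

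## 1. Introduction

A decentralised method pays for communication twice: every round costs latency, and every bit costs bandwidth. Acceleration reduces the first cost and quantization the second. Pasechnyuk, Dvurechensky, Uribe and Gasnikov [1] combine the two for problems whose dual gradients are bounded in the $\ell_1$-norm, as they are when the primal variable lies in a simplex. Their probability-proportional-to-size (PPS) quantization replaces a gradient by a few sampled indices. The number of bits then depends only logarithmically on the dimension, while the number of rounds is that of the accelerated gradient method. We ask how far these two numbers can be reduced by any protocol, and whether reducing one must increase the other.

**Contributions.** With the constants defined in Section 3, let
$$N=\frac{B^2B_*^2}{\varepsilon^2},\qquad Q=\frac{B_*^2}{\gamma\varepsilon},\qquad T_*=\min\{N^{1/3},Q^{1/2}\},$$
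where $Q=\infty$ if $\gamma=0$. Our lower bounds concern networks with two groups of at least $m/3$ of the $m$ nodes each, at distance $d$ from one another. They assume that $T_*$ exceeds an absolute constant.

1. If $n/\log n$ is at least a large constant times $T_*$, every protocol takes $\Omega(dT_*)$ rounds or sends $\Omega(n)$ bits out of the two groups (Theorem 1).
2. If $n\ge N$, every protocol sends $\Omega(N\log(2n/N))$ bits out of each group (Theorem 2).
3. With unlimited local computation, $\widetilde O(DT_*)$ rounds and $\widetilde O(N)$ bits per edge suffice together, on every connected network of diameter $D$ (Theorem 3).

The first and third results are the main ones; the second is a counting argument. On a path in high dimension, they show that compressed protocols face no trade-off between rounds and bits beyond logarithmic factors.

| Result on a path | Rounds | Bits per edge |
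|---|---|---|
| PPS method [1] | $DQ^{1/2}$ | a maximum of three terms, one of which is $DN$ |
| Theorem 3 | $D\min\{N^{1/3},Q^{1/2}\}$ | $N$ |
| Lower bound for protocols with at most $cn$ bits per edge | $D\min\{N^{1/3},Q^{1/2}\}$ | $N$ |

*Table 1. Constants and logarithms are omitted. The last row assumes $n\ge N$ and large $T_*$. The method of [1] uses much cheaper local operations than ours.*

**Motivating application.** A convex problem is usually brought to the form required in [1] by adding a regulariser with $\gamma\asymp\varepsilon/B^2$. Then $Q\asymp N$, and the method takes about $DN^{1/2}$ rounds on a path. Our results replace the exponent $1/2$ by $1/3$ and show that a smaller exponent requires $\Omega(n)$ bits. For $Q\le N^{2/3}$, they show that the round count of [1] is already optimal among compressed protocols.

**Related works.** *Decentralised optimisation.* The standard round lower bounds [3, 4] split a chain-like function between two distant groups of nodes. We use this idea too. Those proofs restrict the iterates, typically to spans of gradients. We hide the order of the chain instead, which lets us treat arbitrary messages. Bit lower bounds for other function classes appear in [5, 6, 7], and bandwidth constraints on networks are studied in [8]. Sparse messages on the simplex are used in [2, 9].

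*Mismatched geometry.* It was shown in 2026 that functions with Euclidean smoothness can be minimised over the $\ell_1$-ball at the rate $\widetilde O(1/T^3)$. This was done for quadratics in [10], and in general in [12, 13]; see [11] for Lipschitz functions. The general methods use the slow movement of Steiner points of nested sets [14], and we take this idea from them. Combined with Moreau smoothing, they already give $\widetilde O(DN^{1/3})$ rounds if whole vectors are sent. The new part of Theorem 3 is that $\widetilde O(N)$ bits suffice for the entire run. Estimating each gradient afresh in our method would cost $\widetilde O(N^{4/3})$.

*Quantization.* We use sign sketches [16] of gradient differences, as opposed to gradients (compare [17]), and arrange the differences dyadically as in [18]. A low-dimensional search, in the tradition of [15], makes the differences small on every dyadic scale.

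*Pointer chasing.* For $k$ pointers among $w$ vertices, saving one round costs $\Omega(w/k)$ bits, and this is nearly tight [19, 20, 21]. We need $\Omega(w)$ bits when a constant factor is saved. We prove this for permutations, using the density-restoring partition of [22], which was applied to pointer chasing in [21]. Permutation versions are also studied in [23], but we have not found our statement in the literature. The passage from a network to two players follows [24].

**Limitations.** We count communication only. Our protocol uses a spanning tree, exact local proximal steps and exact Steiner points, so it does not improve the stochastic oracle complexity of [1]. Our consensus requirement is implied by that of [1], and can be weaker. The protocol meets both when the functions are Lipschitz. Theorem 1 says nothing about protocols that send more than $cn$ bits.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\Delta_n$ is the probability simplex, and $a_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants. For failure probability $\delta$ we put $\Lambda=\log(2mnN/\delta)$, and $\widetilde O$ hides powers of $\Lambda$.

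## 2. Pointer chasing with permutations

Let $U_1,U_2$ be disjoint sets of $w$ vertices each. Let $\pi$ be a uniformly random permutation of $U_1\cup U_2$ that exchanges the two sets. Alice (player 1) owns $U_1$ and knows $\pi$ on it, and Bob (player 2) owns $U_2$ and knows $\pi$ on it. Fix $u_0\in U_1$ and put $u_t=\pi^t(u_0)$. The length $\ell$ of the cycle through $u_0$ is twice a uniformly random element of $\{1,\dots,w\}$. The transcript so far determines who speaks next and a prefix-free code for the next message.

**Lemma 1.** *Let $k\ge400$, $w\ge2$ and $w\ge10^5k\log_2w$. Consider a randomised protocol with at most $k/100$ messages and $w/1000$ bits, after which Bob outputs a list of at most $13k$ vertices. The probability that the list misses at most $k/100$ elements of $\{u_0,\dots,u_{k-1}\}$ is less than $1/2$.*

*Proof.* Fix the random coins and extend the protocol as follows. Bob sends his list, padded to length $13k$, together with the images of his own vertices in it. Alice replies with the images of hers. Then, up to $k/100$ times, the owner of the first of $u_0,\dots,u_{k-1}$ whose image has not been announced announces it.

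If the original protocol succeeds, the new transcript contains $\pi(u_0),\dots,\pi(u_{k-1})$. After padding with empty messages, the new protocol has $r=\lfloor k/40\rfloor$ messages. Its length is at most
$$C'=w/1000+54k\log_2w\le0.0016\,w .$$

*States.* We follow the protocol while revealing additional information. A state consists of sets $\mathcal S_1,\mathcal S_2$ of inputs and a set $\mathcal F$ of *fixed* vertices. Given everything revealed, the input is uniform on $\mathcal S_1\times\mathcal S_2$, and the images of fixed vertices are constant. The other vertices are *free*. Initially $\mathcal F$ is empty.

Put $\phi_p=|\mathcal F\cap U_p|$. Call player $p$ *dense* if, for every set $I$ of $j$ free vertices of that player and every assignment $v$,
$$P(\pi|_I=v)\le e^{j}\,\frac{(w-\phi_p-j)!}{(w-\phi_p)!}.\tag{1}$$
Both players are dense initially.

The *front* is the first free vertex of $u_0,u_1,\dots$, if there is one. Let $Y$ be the number of vertices before the front, or $Y=\ell$ if there is no front. Each message of player $p$ is processed in a turn of three operations.

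- *Advance.* While the front exists and belongs to $p$, reveal its image and fix it.
- *Speak.* Reveal the message.
- *Restore.* Start with $\mathcal S'=\mathcal S_p$. Choose a maximal set $I$ of free vertices of $p$ for which some $v$ satisfies (1) with "$\ge$" under the uniform distribution on $\mathcal S'$. The empty set always qualifies. Remove the part $\{\pi|_I=v\}$ from $\mathcal S'$, and repeat until $\mathcal S'$ is empty. Reveal the part containing the true input, and fix its set $I$.

These operations restrict only $\mathcal S_p$. By the maximality of $I$, player $p$ is dense again after the turn. After the advance the front, if any, belongs to the listener, so $Y$ changes only during advances. We halt, and speak of *overflow*, if $|\mathcal F|>w/100$ at the end of a turn.

*The front moves slowly.* Consider the state at the start of a turn. Call a vertex $v$ of the listener *open* if it is not the image of a fixed vertex. Let $\operatorname{len}(v)$ be the length of the initial run of fixed vertices in $v,\pi(v),\pi^2(v),\dots$. Since $\pi$ is injective, the runs of open vertices are finite and disjoint. Hence
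$$\sum_{v\text{ open}}\operatorname{len}(v)\le|\mathcal F|\le w/100 .$$

The advance reveals distinct open vertices $v_1,v_2,\dots$, and it goes beyond $v_j$ only if $\operatorname{len}(v_j)\ge1$. So at most $|\mathcal F|+1$ vertices are revealed. The vertex whose image is revealed next is determined by the preceding values. By (1), a given sequence $v_1,\dots,v_j$ therefore has probability at most $(e/(0.98w))^j\le(3/w)^j$.

Revealing $v_j$ increases $Y$ by at most $1+\operatorname{len}(v_j)$. The expected increase during the turn is thus at most
$$\sum_{j\ge1}\Big(\frac3w\Big)^j\Big(\frac w{100}\Big)^{j-1}\cdot1.01\,w<4 .$$
Consequently, at the end, $\mathbb E Y\le4r\le k/10$.

*Few vertices become fixed.* The quantity
$$\Phi=\sum_{p=1,2}\big(\ln (w-\phi_p)!-\ln|\mathcal S_p|\big)$$
is non-negative and starts at zero. Revealing and fixing one image does not increase it in expectation, because the image has at most $w-\phi_p$ possible values. A message increases it in expectation by its entropy, which is at most $\ln2$ times its expected length.

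A restoration changes $\Phi$ by at most $-|I|+\ln(|\mathcal S_p|/|\mathcal S'|)$, where $\mathcal S'$ is the set from which the true part was removed. The last term has expectation at most $\int_0^1\ln\frac1{1-x}\,dx=1$. So the restorations fix at most $C'\ln2+r$ vertices in expectation. The advances fix at most $Y$ vertices. Therefore
$$\mathbb E|\mathcal F|\le C'\ln2+5r\le w/500,$$
and overflow has probability at most $1/5$.

*Conclusion.* Suppose that there is no overflow, $Y<k$ and $\ell\ge k$. The final front is then one of $u_0,\dots,u_{k-1}$. By (1) its image is not constant on the final state, so the transcript does not contain it. The probability of success is therefore at most $1/5+1/10+k/w<1/2$. ∎

## 3. Distributed setup

The network is a connected graph with $m\ge2$ nodes and diameter $D$. Let $X\subset\mathbb R^n$ be a non-empty compact convex set with $\|x\|_1\le B$ on $X$. Node $i$ holds a continuous, $\gamma$-strongly convex function $f_i:X\to\mathbb R$, where $\gamma\ge0$. The problem is
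$$f(x_*)=\min_{x\in X}\Big\{f(x)=\frac1m\sum_{i=1}^mf_i(x)\Big\}.$$
The gradients of the conjugates $f_i^*$ lie in $X$, so $B$ bounds the vectors quantized in [1].

We call the input *admissible* if there are multipliers $\lambda^i$ with
$$\sum_i\lambda^i=0,\qquad\frac1m\sum_i\|\lambda^i\|^2\le B_*^2,\qquad f_i(x)\ge f_i(x_*)+\langle\lambda^i,x-x_*\rangle\quad(x\in X).\tag{2}$$
This holds if $\|\nabla f_i(x_*)\|\le B_*$ for all $i$, as assumed in [1]: take $\lambda^i=\nabla f_i(x_*)-\nabla f(x_*)$. The same choice with subgradients works for $B_*$-Lipschitz functions.

Node $i$ outputs $x^i\in X$. With $\bar x=\frac1m\sum_ix^i$, the outputs form an *$\varepsilon$-solution* if
$$\frac1m\sum_if_i(x^i)-f(x_*)\le\varepsilon,\qquad\frac1m\sum_i\|x^i-\bar x\|^2\le\frac{\varepsilon^2}{B_*^2}.\tag{3}$$
In [1] the constraint residual is $\|\sqrt{\boldsymbol W}\boldsymbol x\|\le\varepsilon/R$, where $W$ is the graph Laplacian and $R^2=B_*^2/(m\lambda_2(W))$. This implies the second inequality in (3).

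The graph, the set $X$ and the parameters are known to all nodes. Local computation is unlimited, and shared randomness is allowed. In each round a node sends one binary word along each incident edge. The word belongs to a prefix-free code determined by the shared randomness and the earlier traffic on that edge. The code may consist of the empty word alone; this convention prevents silence from carrying free information. Rounds and bits are counted in the worst case. A protocol is *correct* if it returns an $\varepsilon$-solution with probability at least $2/3$ on every admissible input.

Both lower bounds use the following fact.

**Lemma 2.** *Let the $f_i$ be differentiable and $\nu$-strongly convex, with $\nu>0$. Let $x_*\in X$ satisfy $\sum_i\nabla f_i(x_*)=0$ and $\|\nabla f_i(x_*)\|\le B_*$. Let $V$ be a set of at least $m/3$ nodes. From the functions of these nodes and their outputs in an $\varepsilon$-solution, one can compute $\tilde x$ with*
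$$\|\tilde x-x_*\|^2\le12\varepsilon/\nu .$$
*The same holds for an $\varepsilon$-solution of the problem with the convex $B_*$-Lipschitz functions $\tilde f_i(x)=\min_{p\in X}\{f_i(p)+B_*\|x-p\|\}$.*

*Proof.* Put $\lambda^i=\nabla f_i(x_*)$. For $x,p\in X$,
$$f_i(p)+B_*\|x-p\|\ge f_i(x_*)+\langle\lambda^i,x-x_*\rangle+\frac\nu2\|p-x_*\|^2.\tag{4}$$
Hence $\tilde f_i(x_*)=f_i(x_*)$, and both problems satisfy (2) with the same optimal value.

Put $p^i=x^i$ in the first problem. In the second, let $p^i$ attain the minimum that defines $\tilde f_i(x^i)$. By (3),
$$\frac1m\sum_i\langle\lambda^i,x^i-x_*\rangle=\frac1m\sum_i\langle\lambda^i,x^i-\bar x\rangle\ge-\varepsilon .$$
Averaging (4) now gives $\frac1m\sum_i\|p^i-x_*\|^2\le4\varepsilon/\nu$. Take for $\tilde x$ the average of the $p^i$ over $V$. ∎

## 4. Theoretical guarantees

In Sections 4.1 and 4.2 we take $X=B\Delta_n$. We also fix disjoint sets $V_1,V_2$ of at least $m/3$ nodes each, at graph distance $d$.

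### 4.1. Lower bound: rounds

**Theorem 1.** *Let $T_*\ge C$ and $n\ge CT_*\log(2n)$. Every correct protocol takes at least $c\,dT_*$ rounds, or sends at least $cn$ bits in total along the edges leaving $V_1$ and $V_2$. If $\gamma=0$, this holds even for protocols that are correct only on $B_*$-Lipschitz functions.*

*Proof.* Put $k=\lfloor T_*/3000\rfloor$ and $w=\lfloor(n-1)/2\rfloor$. For large $C$, these satisfy the hypotheses of Lemma 1. Identify $2w$ coordinates with $U_1\cup U_2$, and call one further coordinate $\circ$. Set
$$S=129600\,\frac{\varepsilon k^{3/2}}{B_*},\qquad\nu=\frac{B_*^2}{388800\,\varepsilon k^2},\qquad\theta=\frac1k,\qquad\mu=\frac{\nu}{2(\cosh\theta-1)}.$$
The choice of $k$ gives $S\le B$ and $\nu\ge\gamma$. We also have
$$3\nu S\sqrt k=B_*,\qquad\nu S^2=43200\,\varepsilon k.\tag{5}$$

*The instance.* Define
$$f_0(x)=\frac\nu2\|x\|^2-\nu Sx_{u_0}-\nu(B-S)x_\circ,\qquad\psi_p(x)=\frac\mu2\sum_{u\in U_p}(x_u-x_{\pi(u)})_+^2 .$$
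Nodes of $V_p$ receive $f_i=f_0+\frac m{|V_p|}\psi_p$, and all other nodes receive $f_0$. These functions are differentiable and $\nu$-strongly convex, and $f=f_0+\psi_1+\psi_2$.

*The minimiser.* Put
$$S_t=S\,\frac{\sinh((\ell-t)\theta)}{\sinh(\ell\theta)}\quad(0\le t\le\ell),\qquad\xi_t=S_t-S_{t+1}>0\quad(0\le t<\ell).$$
Let $x_*$ equal $\xi_t$ at $u_t$, equal $B-S$ at $\circ$, and vanish elsewhere. Then $x_*\in X$.

For $1\le t<\ell$ we have $\mu(\xi_{t-1}-\xi_t)=\nu S_t$. So at $x_*$ the term that joins $u_{t-1}$ to $u_t$ has gradient $\nu S_t(e_{u_{t-1}}-e_{u_t})$. The term that joins $u_{\ell-1}$ to $u_0$ has zero gradient, since $\xi_{\ell-1}\le\xi_0$. So do the terms outside the cycle. The derivative of $f$ in the coordinate $u_t$ is therefore $\nu(\xi_t+S_{t+1}-S_t)=0$, including for $t=0$. The other derivatives vanish too, so $\nabla f(x_*)=0$.

Since $S_t\le Se^{-t\theta}$, and the terms of one player involve disjoint coordinates,
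$$\|\nabla\psi_1(x_*)\|^2+\|\nabla\psi_2(x_*)\|^2=2\nu^2\sum_{t\ge1}S_t^2\le\nu^2S^2k .$$
Using $\nabla f_0(x_*)=-\nabla\psi_1(x_*)-\nabla\psi_2(x_*)$ and $m/|V_p|\le3$, we obtain $\|\nabla f_i(x_*)\|\le3\nu S\sqrt k=B_*$. The input is admissible, and Lemma 2 applies.

*A solution reveals the pointers.* For $t<\min\{k,\ell\}$,
$$\xi_t\ge S\theta\,\frac{\cosh((\ell-t-1)\theta)}{\sinh(\ell\theta)}\ge S\theta e^{-(t+1)\theta}\ge\frac S{3k}.$$
Obtain $\tilde x$ from Lemma 2 with $V=V_2$, and list the vertices $u$ with $\tilde x_u\ge S/(6k)$. By (5), the list misses at most
$$\frac{12\varepsilon}\nu\cdot\frac{36k^2}{S^2}=\frac k{100}$$
elements of $\{u_0,\dots,u_{k-1}\}$. At most $12k$ vertices have $(x_*)_u\ge S/(12k)$. Any other listed vertex carries an error of at least $S/(12k)$, so there are at most $4k/100$ of those. The list thus has at most $13k$ elements.

*Simulation by two players.* Suppose that a correct protocol takes $\mathcal R\le dk/200$ rounds and sends at most $w/1000$ bits out of $V_1$ and $V_2$. Make all its coins public. Alice simulates $V_1$, Bob simulates $V_2$, and both know the inputs of the remaining nodes.

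The players speak alternately. In message $j$, the speaker reports all words that leave their set in rounds up to $jd$ and have not yet been reported. A word that leaves one set in round $t$ cannot affect a word entering the other set before round $t+d-1$. The words that enter the speaker's set before round $jd$ are therefore determined by the coins, the previous messages and the speaker's own earlier outgoing words. So the speaker can compute message $j$, and this message is self-delimiting.

After at most $\lceil\mathcal R/d\rceil+1\le k/100$ messages, Bob knows the outputs of $V_2$. He forms the list above, truncated if necessary, and succeeds with probability at least $2/3$. This contradicts Lemma 1.

For the last assertion, run the protocol on the functions $\tilde f_i$ of Lemma 2. ∎

The two terms of $T_*$ come from the two conditions on $k$. A chain with $k$ relevant links needs mass of order $\varepsilon k^{3/2}/B_*$, which must fit into the simplex. Its curvature is of order $B_*^2/(\varepsilon k^2)$, which must be at least $\gamma$.

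### 4.2. Lower bound: bits

**Theorem 2.** *Let $n\ge N\ge C$ and $Q\ge C$. Every correct protocol, with any number of rounds, sends at least $cN\log(2n/N)$ bits along the edges leaving $V_1$. If $\gamma=0$, correctness on $B_*$-Lipschitz functions is enough.*

*Proof.* Put
$$k=\Big\lfloor\frac N{4800^2}\Big\rfloor,\qquad w=\Big\lfloor\frac{n-1}k\Big\rfloor,\qquad h=\frac{4800\,\varepsilon}{B_*\sqrt k},\qquad\nu=\frac{B_*^2}{9600\,\varepsilon}.$$
Then $kh\le B$ and $\nu\ge\gamma$. Take $k$ blocks of $w$ coordinates and one further coordinate $\circ$. Choose one coordinate uniformly in each block. Let $a$ equal $h$ at the chosen coordinates and vanish elsewhere.

Give every node the function $\frac\nu2\|x\|^2-\nu(B-kh)x_\circ$, and add $-\frac m{|V_1|}\nu\langle a,x\rangle$ at the nodes of $V_1$. The point $x_*=a+(B-kh)e_\circ\in X$ satisfies $\nabla f(x_*)=0$ and $\|\nabla f_i(x_*)\|\le2\nu h\sqrt k=B_*$.

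Obtain $\tilde x$ from Lemma 2 with $V=V_2$, and select its largest coordinate in each block. A wrong selection contributes at least $h^2/2$ to $\|\tilde x-x_*\|^2$. So at most $24\varepsilon/(\nu h^2)=k/100$ selections are wrong.

Fix the coins so that the success probability over $a$ is at least $2/3$. If at most $b$ bits leave $V_1$, the selections take at most $2^b$ values. Each value is successful for at most $2^kw^{k/100}$ choices of $a$. Hence $2^{b+k}w^{k/100}\ge\frac23w^k$. Since $w\ge2^{24}n/N$, this gives $b\ge\frac12k\log_2w\ge cN\log(2n/N)$. The Lipschitz case follows from Lemma 2 as before. ∎

### 4.3. A matching protocol

We return to a general set $X$ and a general connected network.

**Theorem 3.** *Let $N,Q\ge1$ and $0<\delta\le1/3$. There is a protocol that, on every admissible input, returns an $\varepsilon$-solution with probability at least $1-\delta$. It takes $O(DT_*\Lambda^3)$ rounds and sends $O(N\Lambda^5)$ bits along each edge. It needs no shared randomness. If the $f_i$ are $B_*$-Lipschitz, all nodes can output the same point.*

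We describe the method here and finish the proof in Section 4.4.

*Smoothing.* Put $L=4B_*^2/\varepsilon$ and
$$F_i(y)=\min_{x\in X}\Big\{f_i(x)+\frac L2\|x-y\|^2\Big\},\qquad F=\frac1m\sum_iF_i .$$
Let $p^i(y)$ be the minimiser. The Moreau envelope $F_i$ has the $L$-Lipschitz gradient $L(y-p^i(y))$ and is $\frac{\gamma L}{\gamma+L}$-strongly convex.

Let $P_X$ be the projection onto $X$. For $x\in X$ we have $\|x-y\|^2\ge\|x-P_Xy\|^2+\|y-P_Xy\|^2$. So $F$ has a minimiser $y_*\in X$, its minimum $F_*$ is at most $f(x_*)$, and
$$F(y)\ge F_*+\frac L2\|y-P_Xy\|^2.\tag{6}$$

It suffices to find a common point $y$ with $F(y)\le F_*+\varepsilon/2$. Indeed, let $x^i=p^i(y)$ and $\eta^2=\frac1m\sum_i\|x^i-y\|^2$. By (2),
$$-B_*\eta\le\frac1m\sum_if_i(x^i)-f(x_*)\le\varepsilon-\frac L2\eta^2 .$$
This forces $\eta\le\varepsilon/B_*$, and (3) follows. In the Lipschitz case, the common point $P_Xy$ satisfies $f(P_Xy)\le F(y)+B_*^2/(2L)\le f(x_*)+\varepsilon$.

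From now on we rescale so that $B=L=1$. The target accuracy for $F$ becomes $1/(8N)$, and $F$ is $\frac1{5Q}$-strongly convex.

*Measurements.* The nodes exchange only differences of values and directional derivatives of the $F_i$, at commonly known points. Each node rounds its number to a multiple of $\rho$. The integers are summed along a breadth-first tree, and the root broadcasts the sum. All nodes thus learn the corresponding number for $F$ with error at most $\rho$. Any batch of such *measurements* takes $2D$ rounds.

To *sketch* a vector $v$, which will be a gradient of $F$ or a difference of two gradients, the root broadcasts a seed for sign vectors $Z_1,\dots,Z_M\in\{\pm1\}^n$. The nodes measure all the $\langle v,Z_j\rangle$ and form $\frac1M\sum_j\langle v,Z_j\rangle Z_j$ from the results.

*Centres.* We use one of two rules to assign a centre to a non-empty compact convex set $K\subset X$. One is its Steiner point (Lemma 6). The other is the projection onto $K$ of the starting point $y_0$ of the current phase.

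*Phases.* A phase receives a point $y_0$ and a number $\Gamma\in(1/(8N),2]$ with $F(y_0)-F_*\le\Gamma$. For integers $T\ge2$ and $\kappa\ge2$ chosen below, with $\kappa$ even, put
$$\tau=\frac\Gamma{100T},\qquad\zeta=\frac{\tau^2}{128},\qquad\rho=\frac\zeta{100},\qquad J=\lfloor\log_2T\rfloor+2 .$$
Write $g_t=\nabla F(y_t)$. For $t\ge1$, let $a(t)$ be $t$ minus the largest power of two dividing $t$. The sketch at step $t$ uses
$$M_t=1+\lfloor6000\,\kappa J^2b_t/\Gamma^2\rfloor$$
measurements, with $b_t$ as in the algorithm. All nodes compute the same iterates from the broadcast numbers.

> **Algorithm 1: one phase.**
>
> Set $K_0=X$, $z_{-1}=z_0=\operatorname{centre}(K_0)$ and $b_0=\Gamma$. Let $\hat g_0$ be a sketch of $g_0$.
>
> For $t=1,\dots,T$:
> 1. Let $H_t$ be the affine hull of $y_{t-1},y_{a(t)},z_{t-1},z_{t-2}$. Find $y_t\in H_t$ with $F(y_t)\le\min_{H_t}F+\zeta$, using Lemma 7.
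> 2. Measure $F(y_{a(t)})-F(y_t)$, and add $2\tau$ to obtain $b_t$.
> 3. Let $\hat g_t$ be $\hat g_{a(t)}$ plus a sketch of $g_t-g_{a(t)}$.
> 4. Set $K_t=\{x\in K_{t-1}:\langle\hat g_t,x-z_{t-1}\rangle\le-\Gamma/2\}$.
> 5. If $K_t$ is empty, return $y_t$. Otherwise set $z_t=\operatorname{centre}(K_t)$.
>
> Return $y_T$.

Step 1 gives $F(y_t)\le F(y_{t-1})+\zeta$. Hence $F(y_t)\le F_*+2\Gamma$, and $\|y_t\|\le4$ by (6). The same bound holds for a minimiser over $H_t$, so Lemma 7 applies. By smoothness, the component of $g_t$ parallel to $H_t$ has norm at most $\sqrt{2\zeta}$. Therefore
$$|\langle g_t,v-y_t\rangle|\le\tau\qquad\text{for all }v\in H_t\text{ with }\|v\|\le4.\tag{7}$$

The next lemma shows that all the gradients of a phase together cost only logarithmically more than the first one.

**Lemma 3.** *In a phase, $b_t\ge0$ and $\sum_tb_t\le2J\Gamma$. With probability at least $1-(T+1)ne^{-\kappa}$, we have $\|\hat g_t-g_t\|_\infty\le\Gamma/10$ for all $t$.*

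*Proof.* Smoothness gives $\frac12\|g_0\|^2\le\Gamma=b_0$. For $t\ge1$, smoothness, convexity and (7) give
$$\tfrac12\|g_t-g_{a(t)}\|^2\le F(y_{a(t)})-F(y_t)-\langle g_t,y_{a(t)}-y_t\rangle\le b_t\le F(y_{a(t)})-F(y_t)+3\tau .$$
The intervals $(a(t),t]$ of any one length are disjoint, and $F$ increases by at most $\zeta$ per step. The decreases of $F$ over these intervals thus sum to at most $\Gamma+T\zeta$. There are at most $J-1$ lengths, so
$$\sum_tb_t\le\Gamma+(J-1)(\Gamma+T\zeta)+3T\tau\le2J\Gamma .$$

Each sketch uses a fresh seed. By Lemma 5 and the choice of $M_t$, its $\ell_\infty$-error is at most $\Gamma/(20J)+\rho\le\Gamma/(10J)$, except with probability $ne^{-\kappa}$. Each $\hat g_t$ is a sum of at most $J$ sketches, whose targets sum to $g_t$. ∎

**Lemma 4.** *Suppose that $\|\hat g_t-g_t\|_\infty\le\Gamma/10$ for all $t$. The phase returns a point $y$ with $F(y)-F_*\le\frac34\Gamma$ in each of the following cases:*

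1. *the centres are Steiner points, and $(T-1)^3>4096\,N\ln(2T)\ln(2n)$;*
2. *the centres are projections, and $(T-1)^2>80\,Q$.*

*Proof.* Suppose that the returned point has gap greater than $\frac34\Gamma$. Then every iterate has gap greater than $0.74\Gamma$. Convexity and (7) give $\langle g_t,y_*-z_{t-1}\rangle\le-0.73\Gamma$.

Replacing $g_t$ by $\hat g_t$ changes its product with a difference of two points of $X$ by at most $\Gamma/5$. So $y_*\in K_t$ for all $t$, and the phase runs for $T$ steps. For the same reason, $z_t\in K_t$ implies
$$\langle g_t,z_t-z_{t-1}\rangle\le-0.3\,\Gamma .$$

Put $s_t=\|z_t-z_{t-1}\|>0$. The line through $y_t$ in the direction $z_t-z_{t-1}$ lies in $H_{t+1}$. By smoothness,
$$F(y_{t+1})\le F(y_t)-\frac{0.045\,\Gamma^2}{s_t^2}+\zeta .$$
Since $F(y_1)-F(y_T)+T\zeta\le\Gamma/3$, summation gives
$$\sum_{t=1}^{T-1}s_t^{-2}\le\frac8\Gamma.\tag{8}$$

In the first case, Lemma 6 gives $(\sum_ts_t)^2\le64\ln(2T)\ln(2n)$. By Jensen's inequality, (8) and $1/\Gamma<8N$,
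$$(T-1)^3\le\Big(\sum_ts_t\Big)^2\sum_ts_t^{-2}\le4096\,N\ln(2T)\ln(2n),$$
a contradiction.

In the second case, the sets are nested, so $s_t^2\le\|z_t-y_0\|^2-\|z_{t-1}-y_0\|^2$. Hence $\sum_ts_t^2\le\|y_*-y_0\|^2\le10Q\Gamma$. With (8) and the Cauchy–Schwarz inequality, this gives $(T-1)^2\le80Q$, again a contradiction. ∎

### 4.4. Choice of parameters

*Proof of Theorem 3.* Let $T$ be the least integer $T\ge2$ satisfying one of the conditions of Lemma 4, and use the corresponding centres. Then $T=O(T_*\Lambda^{2/3})$.

Start from any point of $X$ with $\Gamma=2$, which is a valid bound by smoothness. After each phase multiply $\Gamma$ by $3/4$, and stop when $\Gamma\le1/(8N)$. There are $O(\Lambda)$ phases, and the sum of $1/\Gamma$ over them is $O(N)$. For a suitable even $\kappa=O(\Lambda)$, Lemmas 3 and 4 show that all phases succeed with probability at least $1-\delta$.

The nodes stop early if the bounds on $\|y_t\|$ or on the $b_t$ are violated. This can happen only after a sketch has failed. The following counts therefore hold in the worst case.

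A step uses $O(\Lambda)$ batches of measurements. The number of rounds is thus $O(DT\Lambda^2)=O(DT_*\Lambda^3)$.

By Lemma 3, the sketches of one phase use $O(T+\kappa J^3/\Gamma)$ measurements. The searches use another $O(T\Lambda)$. The total over all phases is $O(N\Lambda^4+T\Lambda^2)$.

All query points have norm at most $12$, and $\|\nabla F_i(y)\|\le\|y\|+1$. Each local number is therefore $O(\sqrt n)$. As $\log(1/\rho)=O(\Lambda)$, a measurement costs $O(\Lambda)$ bits per tree edge. Each of the $O(T\Lambda)$ seeds has $O(\Lambda^2)$ bits. Altogether an edge carries $O(N\Lambda^5)$ bits.

Every tree edge sees all the broadcasts, and these determine the message lengths, as the model requires. ∎

## 5. Application example

### 5.1. Path networks

**Corollary 1.** *Let the network be a path, and let $X=B\Delta_n$, $T_*\ge C$ and $n\ge CN\Lambda^5$ with $\delta=1/3$. Among correct protocols that send at most $cn$ bits along each edge, the least number of rounds is $\widetilde\Theta(DT_*)$. The least number of bits on the busiest edge is $\widetilde\Theta(N)$. One protocol attains both. For $\gamma=0$, the same holds for the class of $B_*$-Lipschitz functions.*

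*Proof.* Let $V_1$ and $V_2$ be the first and last $\lceil m/3\rceil$ nodes. Their distance is at least $D/3$, and one edge leaves each set. Apply Theorems 1–3. ∎

### 5.2. Wasserstein barycentres

Let $f_i(x)$ be the unregularised transport cost between the measure of node $i$ and a distribution $x\in\Delta_n$ on a fixed support, with costs in $[0,1]$. This function is convex and changes by at most $\frac12\|x-x'\|_1$ between $x$ and $x'$. So we may take $B=1$ and $B_*=\sqrt n/2$.

If the nodes know their measures and $\varepsilon\le1/2$, Theorem 3 gives a common $\varepsilon$-barycentre in $\widetilde O(Dn^{1/3}\varepsilon^{-2/3})$ rounds, with $\widetilde O(n/\varepsilon^2)$ bits per edge. For comparison, the accelerated dual method of [25] takes $\widetilde O(\sqrt n/\varepsilon)$ rounds on a fixed network. Our hard instances are not transport costs, so we claim no optimality for this special problem.

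## 6. Discussion

In [1], the $\ell_1$-bound serves to control the variance of the quantizer. We have shown that it also governs the number of rounds. On a path in high dimension, the dependence $B^2B_*^2/\varepsilon^2$ of the bit count is unavoidable, although the extra factor $D$ is not. Among compressed protocols, the accelerated round count is optimal up to logarithms for $Q\le N^{2/3}$, and can be lowered to about $DN^{1/3}$ for larger $Q$.

Two questions remain. Our hard instance is described by $O(n\log n)$ bits, so it cannot give a round lower bound for much longer messages. We do not know whether polynomially many bits in $n$ allow an exponent below $1/3$. We also do not know whether the bounds of Theorem 3 can be attained with the cheap stochastic oracle calls of [1], without increasing their number.

## Appendix A. Technical statements

These facts are known. We prove them in the form used above.

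### A.1. For Lemma 3

**Lemma 5** (compare [16]). *Let $\kappa\ge2$ be even, and let the entries of $Z_1,\dots,Z_M\in\{\pm1\}^n$ be $2\kappa$-wise independent uniform signs. For a fixed $v$, put $\hat v=\frac1M\sum_j\langle v,Z_j\rangle Z_j$. Then*
$$P\Big(\|\hat v-v\|_\infty>e\sqrt{\kappa/M}\,\|v\|\Big)\le ne^{-\kappa}.$$
*Such signs can be generated from $O(\kappa\log(2Mn))$ random bits.*

*Proof.* We have $\hat v_l-v_l=\frac1M\sum_j\sum_{l'\ne l}v_{l'}Z_{jl'}Z_{jl}$. Its $\kappa$th moment is the same as for fully independent entries. In that case the products $Z_{jl'}Z_{jl}$, for fixed $l$, are independent signs. Khintchine's inequality bounds the moment by $(\kappa\|v\|^2/M)^{\kappa/2}$. Apply Markov's inequality and a union bound over $l$.

For the seed, take one bit of each value of a random polynomial of degree less than $2\kappa$ over a binary field with at least $Mn$ elements. ∎

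### A.2. For Lemma 4

Let $Z$ be a standard Gaussian vector, and let $\sigma_K$ be the support function of a non-empty compact convex set $K$. The Steiner point of $K$ is $\mathbb E[Z\sigma_K(Z)]$. By integration by parts it equals $\mathbb E\nabla\sigma_K(Z)$, so it lies in $K$.

**Lemma 6** ([14]; see also [11, 13]). *Let $K_0\supset\dots\supset K_T$ be non-empty compact convex subsets of the unit $\ell_1$-ball, with Steiner points $z_t$. Then*
$$\sum_{t=1}^T\|z_t-z_{t-1}\|\le8\sqrt{\ln(2T)\ln(2n)} .$$

*Proof.* Choose unit vectors $v_t$ with $\langle v_t,z_{t-1}-z_t\rangle=\|z_t-z_{t-1}\|$. The functions $\sigma_{K_{t-1}}-\sigma_{K_t}$ are non-negative, and their sum at $Z$ is at most $2\|Z\|_\infty$. The total movement is therefore at most $2\,\mathbb E\big[\|Z\|_\infty\max_t|\langle Z,v_t\rangle|\big]$.

Any $j$ standard Gaussian variables satisfy $\mathbb E\max_i\xi_i^2\le4\ln(2j)$, because $\mathbb Ee^{\xi_i^2/4}=\sqrt2$. The Cauchy–Schwarz inequality finishes the proof. ∎

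### A.3. For the search in Algorithm 1

**Lemma 7** (compare [15]). *Let $F$ be convex with a $1$-Lipschitz gradient, and let $0<\zeta<1$. Let $H$ be an affine subspace of dimension at most $3$ on which $F$ has a minimiser within distance $8$ of a known point $y\in H$. A point of $H$ with value at most $\min_HF+\zeta$ can be found with $O(\log(2/\zeta))$ measurements of accuracy $\rho=\zeta/100$. All query points lie within distance $8$ of $y$.*

*Proof.* Run the centre-of-gravity method on the ball of radius $8$ about $y$ in $H$. At each centre $x$, measure $F(x)-F(y)$ and the coordinates of the gradient along $H$. Cut through $x$ with the measured gradient $\hat g$, whose error is at most $2\rho$. By Grünbaum's inequality, each cut keeps at most a fraction $1-1/e$ of the volume.

Shrink the initial ball towards the minimiser by the factor $\sqrt\zeta/16$. On the shrunken ball, $F\le\min_HF+\zeta/2$. Within $O(\log(2/\zeta))$ steps, either $\hat g=0$ or some point of this ball is cut off. In both cases there are a centre $x$ and a point $v$ of the shrunken ball with $\langle\hat g,v-x\rangle\ge0$.

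Convexity then gives $F(x)\le F(v)+32\rho$. The centre with the smallest measured value thus has error at most $\zeta/2+34\rho\le\zeta$. ∎
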